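# Limits of scalability of hybrid domain decomposition methods for contact problems with many elastic bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid FETI methods group subdomains into clusters, each of which exchanges only an amount of data proportional to its surface. We prove that, in the worst case, no method of this kind is scalable for the frictionless contact of many elastic bodies. The model problem is a rigid box filled with $s$ identical squares or cubes with fixed matching grids. All matrices are known in advance, and only the loads and gaps vary. Let the clusters comprise $m^d$ bodies, $m\ge C\ln s$. Then any algorithm that reaches a fixed relative energy error $\varepsilon<1$ either needs a number of communication rounds proportional to the number of clusters along the box, or makes some cluster send $cm^d/\ln^2s$ bits, which is its whole input up to the logarithms. The local solvers, the coarse solver, and the preprocessing are unrestricted. Consequently, FETI-type iterations with data-independent matrices that tolerate rounding to $O(\ln s)$ bits need $cs^{1/3}/\ln^3s$ steps on suitable plane boxes, whereas the corresponding linear problem needs one. We also reduce dense linear feasibility problems with coefficients $0,\pm1$ to plane contact problems of proportional size.

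**Keywords** Domain decomposition · Variational inequality · Multibody contact · Scalability · Communication complexity

**Mathematics Subject Classification (2020)** 65K15 · 65N55 · 65Y05 · 68Q11

## 1 Introduction

A domain decomposition method that communicates only between neighbors cannot be scalable, since information crosses one subdomain per iteration (see, e.g., Dolean et al. [5]). For linear elliptic problems, the remedy is a coarse problem. In the FETI method of Farhat and Roux [11], it is formed by the rigid body modes of the subdomains. Farhat, Mandel, and Roux [10] showed that it makes the conditioning independent of their number.

Much effort has gone into obtaining the same for variational inequalities. Schöberl [16] developed preconditioned projection methods for the Signorini problem. Dostál and Horák [6] proved a scalability result for FETI, and the book [8] extends it to multibody contact in elasticity. Dostál, Horák, Kružík, Brzobohatý, and Vlach [7] then reduced the coarse problem by joining $m\times m$ subdomains into clusters. For two membranes in contact, they bounded the number of matrix–vector products that their H-TFETI-DP method needs to reach a given relative residual. They also indicated that the approach extends to elasticity.

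In masonry, blocky rock, or dense packings, the number of bodies grows with the size of the problem. The dual Hessian remains well conditioned, so one might expect that a suitable coarse problem still gives a scalable method.

Here, we show that this is not so. We consider $s$ identical elastic squares ($d=2$) or cubes ($d=3$) with a fixed discretization. They are grouped into clusters of side $m\ge C\ln s$, with $T$ clusters along the box. Suppose that an algorithm reaches a fixed relative energy error $\varepsilon<1$ for all loads and gaps in $r\geq1$ rounds, and that no cluster sends more than $W$ bits in total. Theorem 1 states that

$$r\ge cT\qquad\text{or}\qquad W\ge c\,m^d/\ln^2 s .$$

The first alternative is the delay typical of methods without a coarse problem. In the second, a cluster essentially hands over its fine problem. The theorem uses no complexity hypothesis, and it gives polynomial lower bounds for FETI-type iterations in finite precision. Theorem 2 shows that collecting all the data does not make the problem easy either, since it then contains dense linear feasibility problems. These are worst-case results for many elastic bodies, and they do not contradict [7].

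We are not aware of an earlier published bound of this kind for contact problems. The closest results concern general matrices. Arjevani and Shamir [1] bounded the number of rounds for algorithms with restricted local operations, and Dereziński, Epperly, and Meyer [4] bounded the number of matrix–vector products. Quadratic communication bounds are known for the exact solution of linear systems (Vempala, Wang, and Woodruff [17]; see also [12]) and for approximate null vectors under one-way communication (Dagan, Kur, and Shamir [3]). Kyng and Zhang [14] encoded general linear systems in the stiffness matrices of specially designed trusses. In our problem the matrices are fixed, the messages are arbitrary, and the accuracy is low.

The proof has two parts. First, we choose the loads and gaps so that each cluster along the floor multiplies a vector of contact forces by a prescribed, nearly orthogonal matrix. Second, we prove a trade-off between rounds and information for products of random orthogonal matrices. The latter problem is a vector analog of pointer chasing [15]. Its analysis borrows from Göös, Pitassi, and Watson [13] the idea of disclosing those parts of an input that have become too predictable. The additional ingredient is a bound on second moments (Lemma 4) that prevents the losses from accumulating along the chain.

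We denote by $\|\cdot\|$ the Euclidean and spectral norms, by $K^+$ the Moore–Penrose inverse, and put $\|u\|_K^2=u^TKu$. The matrix $B_{\mathcal A}$ consists of the rows of $B$ with indices in $\mathcal A$. We write $X\preceq Y$ if $Y-X$ is positive semidefinite. The positive constants $c,C$ may change from line to line and do not depend on the box or on $m$.

## 2 Model problem

Let $d\in\{2,3\}$. A rigid box $(0,N_1)\times\dots\times(0,N_d)$ is filled with $s=N_1\cdots N_d\ge2$ unit cubes of the same linearly elastic material. The second coordinate is called vertical. Each body is discretized by linear or multilinear elements on the same regular grid. Thus

$$K=\operatorname{diag}(K_0,\dots,K_0),$$

where $\operatorname{Ker}K_0$ consists of the rigid body motions. The matrix $K_0$ is fixed, and our constants may depend on it.

A *contact* in the direction $a$ is either a pair of matching nodes on a common face normal to the $a$th axis, or a node on a wall normal to that axis. It imposes the non-penetration condition

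$$u_a^--u_a^+\le g,$$

where the signs indicate the sides of the face, the walls do not move, and $g\ge0$ is the gap. We get the problem

$$\min\ \Phi(u)=\tfrac12u^TKu-f^Tu\quad\text{s.t.}\quad Bu\le g. \tag{2.1}$$

The rows of $B$ have entries $0,\pm1$ and disjoint supports, so $BB^T$ is diagonal with entries $1$ and $2$.

Suppose that $Kv=0$ and $Bv\le0$. Along a grid line in the direction $a$, the component $v_a$ is constant in each body and does not decrease from one wall to the other. Hence $v=0$. It follows that (2.1) has a solution $\hat u$ for any $f$ and any $g\ge0$. The solutions are characterized by the KKT conditions

$$K\hat u=f-B^T\hat\lambda,\quad \hat\lambda\ge0,\quad B\hat u\le g,\quad \hat\lambda^T(B\hat u-g)=0. \tag{2.2}$$

The vectors $K\hat u$ and $\hat\lambda$ are unique.

Let $R$ be a block diagonal basis of $\operatorname{Ker}K$. The TFETI matrices are

$$F=BK^+B^T,\qquad G=R^TB^T,\qquad P_G=I-G^T(GG^T)^{-1}G .$$

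If $G\lambda=0$, then $B^T\lambda\in\operatorname{Im}K$. Hence, as in [7, Lemma 2], the nonzero eigenvalues of $P_GFP_G$ lie in a positive interval independent of $s$.

## 3 Clusters and algorithms

Let $m$ divide $N_1,\dots,N_d$, and split the box into cubic *clusters* of $m^d$ bodies. The *data* of a cluster are the loads on its nodes and the gaps of the contacts that involve its nodes. We put $T=N_1/m$. The bodies whose first coordinate lies between $(t-1)m$ and $tm$ form *slab* $t$.

A *cluster algorithm with $r\ge1$ rounds and volume $W$* works as follows.

1. In each round, every cluster publishes a string of bits. The string is an arbitrary function of the cluster's data and of everything published in the earlier rounds. Its length is determined by the earlier rounds.
2. No cluster publishes more than $W$ bits in total.
3. Finally, each cluster computes its part of a vector $u$ from its data and the published strings.

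The algorithm may depend on $K$ and $B$ in any way and may use a common source of randomness. Any coarse solver is included at no cost, since each cluster can repeat a computation with the published data. The algorithm has *accuracy* $\varepsilon$ on a class of problems if, for each of them,

$$\mathbb E\|u-\hat u\|_K^2\le\varepsilon^2\|\hat u\|_K^2 . \tag{3.1}$$

This is a weak requirement. It concerns only the stresses, $u$ need not be feasible, and $u=0$ has accuracy $1$.

We denote by $\mathcal D$ the class of problems (2.1) with

$$f_i\in\{0,1,\pm3\},\qquad g_i\in\{0,s^4\}$$

that have a unique and strictly complementary solution. The data of a cluster then take $O(m^d)$ bits. Problem (2.1) is positively homogeneous in $(f,g)$, so the gaps and displacements can be made small by scaling.

## 4 Equilibrium of contact forces

Let $d=2$, and let $\Omega_{ij}=(j-1,j)\times(i-1,i)$ be the body in row $i$ and column $j$. We choose $R$ so that, in the local coordinates $\xi\in[0,1]^2$, the rigid motions read

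$$(\alpha-\theta\xi_2,\ \beta+\theta\xi_1).$$

A *pattern* is an array $p_{ij}\in\{0,1\}$, $0\le i\le N_2$, $1\le j\le N_1$. It selects a set $\mathcal S$ of $3s+N_1$ contacts:

- the horizontal contacts at the lower and upper corners of the left side of each $\Omega_{ij}$, with multipliers $a_{ij}$ and $q_{ij}$, respectively;
- one vertical contact at each height $i$ in column $j$, with multiplier $w_{ij}$. It is at the left corner if $p_{ij}=0$ and at the right corner if $p_{ij}=1$.

Let $\mu=(a,q,w)$ be supported in $\mathcal S$. Collecting the coefficients of $\alpha,\beta,\theta$, we can write $R^TB^T\mu=\varphi$ as

$$\begin{aligned}(a+q)_{i,j+1}-(a+q)_{ij}&=\varphi^1_{ij},\\ w_{ij}-w_{i-1,j}&=\varphi^2_{ij},\\ q_{ij}-q_{i,j+1}+p_{ij}w_{ij}-p_{i-1,j}w_{i-1,j}&=\varphi^3_{ij},\end{aligned}\tag{4.1}$$

where $a_{i,N_1+1}=q_{i,N_1+1}=0$. We call the ceiling multiplier $w_j=w_{N_2,j}$ the *force of column* $j$.

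**Lemma 1** *For any $\varphi$ and any column forces $w_j$, system (4.1) has a unique solution. If $\varphi=0$, then*

$$w_{ij}=w_j,\qquad q_{ij}=-a_{ij}=\sum_{j'\ge j}(p_{i-1,j'}-p_{ij'})\,w_{j'} . \tag{4.2}$$

*In general, each multiplier differs from its value in (4.2) by a term that is independent of the column forces and has modulus at most $2\|\varphi\|_1$.*

*Proof* The second equation gives $w_{ij}=w_j-\sum_{i'>i}\varphi^2_{i'j}$. Substitute this into the third equation, and sum the third and the first equations from the right. Each entry of $\varphi$ enters a given multiplier at most twice, with coefficients $\pm1$. $\square$

Thus opening the contact $q_{ij}$ imposes a linear equation on the column forces, and the pattern determines its coefficients.

## 5 Contact problems that multiply matrices

Put

$$L=\lceil\log_2s\rceil,\qquad k=\lfloor m/(6L+4)\rfloor,$$

and assume $k\ge1$, so that $m\ge10$. Let $U_1,\dots,U_T$ be orthogonal matrices of order $k$. Write each entry as $\pm\sum_{l\ge1}\delta_l2^{-l}$ with $\delta_l\in\{0,1\}$, and let $\tilde U_t$ be obtained by dropping the digits with $l>L$. Define

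$$x_1=y_1=(1,0,\dots,0)^T,\qquad y_{t+1}=U_ty_t,\qquad x_{t+1}=\tilde U_tx_t .$$

Since $s\ge m^2T$, we have $\|\tilde U_t-U_t\|\le k2^{-L}\le1/(mT)$. A product of consecutive matrices $\tilde U_t$ therefore differs from an orthogonal matrix by at most $e^{1/m}-1\le2/m$. In particular, its norm is at most $6/5$, and

$$\|x_t-y_t\|\le2/m,\qquad 4/5\le\|x_t\|\le6/5 . \tag{5.1}$$

We shall construct a contact problem whose stresses in slab $t$ are determined by $U_t$ and $x_t$. In Sections 5.1 and 5.2, $d=2$.

### 5.1 Equations for the column forces

In slab $t$, reserve $k$ consecutive groups of $3L+1$ columns. Denote the forces in group $\kappa$ by

$$w_0^-(t,\kappa)\qquad\text{and}\qquad w_l^+(t,\kappa),\ w_l^\circ(t,\kappa),\ w_l^-(t,\kappa),\quad l=1,\dots,L .$$

In each group, we impose the $3L$ *local equations*

$$w_l^++w_l^-=0,\qquad w_l^\circ+w_l^-=0,\qquad w_l^++w_l^\circ+w_{l-1}^-=0 . \tag{5.2}$$

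They say that $w_l^+=w_l^\circ=-w_l^-=-2^{-l}w_0^-$. For $t<T$ and $i=1,\dots,k$, we impose the *link equation*

$$w_0^-(t+1,i)+\sum_{\kappa=1}^k\sum_{l=1}^L\delta_l\,w_l^{\pm}(t,\kappa)=0, \tag{5.3}$$

where the digits and the sign are those of $[U_t]_{i\kappa}$.

The unreserved columns and the $k$ columns with forces $w_0^-(1,\kappa)$ are called *free*. The number of equations equals the number of the other columns. If $w_0^-(1,\cdot)=-x_1$, then (5.2) and (5.3) give

$$w_0^-(t,\cdot)=-x_t,\qquad w_l^+(t,\cdot)=w_l^\circ(t,\cdot)=-w_l^-(t,\cdot)=2^{-l}x_t . \tag{5.4}$$

### 5.2 The active set

Number the local equations of each slab by $e=1,\dots,3Lk$. Give the $i$th link equation of slab $t$ the number $e=3Lk+i$ if $t$ is odd, and $e=3Lk+k+i$ if $t$ is even. Then always $2e\le m$.

For an equation of slab $t$ with number $e$, put $p_{2e-1,j}=1$ for all columns $j$ whose forces occur in it with coefficient $1$. The contact $q_{2e,(t-1)m+1}$ is called its *cut*. All other entries of $p$ are zero. Let $\mathcal A$ be obtained from $\mathcal S$ by removing the cuts and the ceiling contacts of the free columns. Then $|\mathcal A|=3s$.

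By (4.2), if $\varphi=0$, then

$$q_{2e,j}=-q_{2e-1,j}=\sum_{j'\ge j}p_{2e-1,j'}\,w_{j'} . \tag{5.5}$$

The columns of an equation lie between its cut and the next cut in the same row, or the right wall if there is none. Hence the multipliers at all cuts vanish if and only if (5.2) and (5.3) hold.

Let $*$ denote the selected ceiling contact of the column with force $w_0^-(1,1)$.

**Lemma 2** *(i) The matrix $B_{\mathcal A}R$ is invertible, and the entries of its inverse are bounded by $Cs^2$.*

*(ii) There is $\mu$ supported in $\mathcal A\cup\{*\}$ such that*

$$R^TB^T\mu=0,\qquad\mu_*=-1,\qquad\|\mu\|_\infty<3 .$$

*The part of $B^T\mu$ in slab $t$ is $E_tx_t$, where the matrix $E_t$ depends only on $t$ and $U_t$ and satisfies*

$$N_2\|x\|^2\le\|E_tx\|^2\le CN_2\|x\|^2,\qquad x\in\mathbb R^k. \tag{5.6}$$

*Proof* (i) The matrix is square, so it suffices to solve $R^TB_{\mathcal A}^T\mu=\varphi$ with $\|\mu\|_\infty\le Cs^2$ whenever $\|\varphi\|_1\le1$. Put the forces of the free columns equal to zero. By Lemma 1, the conditions at the cuts are (5.2) and (5.3) with right-hand sides of modulus at most $4$.

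These equations can be solved successively. Denote $z_t=-w_0^-(t,\cdot)$. The local equations give $w_l^-=\frac12w_{l-1}^-+O(1)$, so

$$w_l^\pm(t,\kappa)=\pm2^{-l}[z_t]_\kappa+O(1),$$

and $w_l^\circ=w_l^++O(1)$. The link equations then give $\|z_{t+1}-\tilde U_tz_t\|\le Ck^{3/2}L\le Cm^2$. Since $z_1=0$, we get $\|z_t\|\le CTm^2\le Cs$. Lemma 1 now yields $\|\mu\|_\infty\le Cs^2$.

(ii) Use Lemma 1 with $\varphi=0$, the forces (5.4), and zero forces in the unreserved columns. In slab $t$, the sum of the squares of the column forces lies between $\|x_t\|^2$ and $2\|x_t\|^2$.

Fix $j$ with $(t-1)m<j\le tm+1$. Complete equations contribute zero to (5.5), so each $q_{2e,j}$ is a partial sum of a single equation. Three kinds can be nonzero.

- *Local equations of slab $t$.* The partial sum has modulus at most $2^{1-l}|[x_t]_\kappa|$. These multipliers form a vector of norm at most $2\|x_t\|$.
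- *Link equations of slab $t-1$.* The partial sum is $-[x_t]_i$ or $0$. These multipliers form a vector of norm at most $\|x_t\|$.
- *Link equations of slab $t$.* The multiplier equals minus the sum over the columns to the left of $j$. The complete groups contribute $\tilde U_tx'$ to the vector of these sums, where $x'$ is $x_t$ with some entries replaced by zeros. At most one group $\kappa$ is incomplete, and it contributes at most $|[U_t]_{i\kappa}[x_t]_\kappa|$ in modulus to the $i$th sum. The norm is thus at most $\frac{11}5\|x_t\|$.

With (5.1), this gives $\|\mu\|_\infty<3$. All the above expressions are linear in $x_t$, with coefficients determined by $t$ and $U_t$, and the estimates hold for any vector in place of $x_t$. Each nonzero entry of $B^T\mu$ is plus or minus one multiplier. Summing over the $N_2+1$ heights and the $m+1$ values of $j$, and using $m\le N_2$, we get (5.6). $\square$

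### 5.3 Loads and gaps

If $d=3$, the box consists of $n=N_3$ layers of bodies, and we allow different matrices $U_t^\iota$ in each layer $\iota$. If $d=2$, we put $n=1$.

**Proposition 1** *Let $k\ge1$ and let $s$ be sufficiently large. To any orthogonal matrices $U_t^\iota$ we can assign a problem in $\mathcal D$ with the following properties.*

*(i) The data of a cluster in slab $t$ depend only on $U_t^1,\dots,U_t^n$. They do not depend on any of the matrices unless the cluster touches the floor.*

*(ii) The part of $K^{1/2}\hat u$ in slab $t$ and layer $\iota$ is $H_t^\iota x_t^\iota$, where $H_t^\iota$ depends only on $t$ and $U_t^\iota$. Moreover,*

$$\|H_t^\iota\|^2\le CN_2,\qquad\|\hat u\|_K^2\ge cN_2Tn,\qquad\|\hat u\|_\infty\le Cs^3. \tag{5.7}$$

*Proof* Let $d=2$, let $b_*^T$ be the row of $B$ with index $*$, and let $\mathbf 1$ be a vector of ones. Put

$$f=b_*+3B_{\mathcal A}^T\mathbf 1,\qquad g_i=\begin{cases}0,&i\in\mathcal A,\\ s^4,&i\notin\mathcal A,\end{cases}\qquad\hat\lambda_i=\begin{cases}\mu_i+3,&i\in\mathcal A,\\0,&i\notin\mathcal A.\end{cases}$$

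By Lemma 2, $\hat\lambda_{\mathcal A}>0$ and

$$\sigma=f-B^T\hat\lambda=-B^T\mu\in\operatorname{Im}K .$$

The vector

$$\hat u=K^+\sigma-R(B_{\mathcal A}R)^{-1}B_{\mathcal A}K^+\sigma$$

satisfies $K\hat u=\sigma$ and $B_{\mathcal A}\hat u=0$. Since $\|K^+\sigma\|_\infty\le C$, we have $\|\hat u\|_\infty\le Cs^3$. For large $s$, the remaining constraints are therefore inactive, and (2.2) holds with strict complementarity. Any other solution differs from $\hat u$ by an element of $\operatorname{Ker}K\cap\operatorname{Ker}B_{\mathcal A}=\{0\}$.

The matrix $U_t$ affects only the vertical contacts of slab $t$ at heights less than $m$, which gives (i). Statement (ii) follows from (5.1), (5.6), and $K^{1/2}\hat u=(K^+)^{1/2}\sigma$, because $K$ is block diagonal with a fixed block.

If $d=3$, carry out the construction in each layer, using the corners with local coordinate $\xi_3=0$. For each body, add to $\mathcal A$ the contacts in the third direction at the corners $(0,0,0)$, $(1,0,0)$, and $(0,1,0)$, with $\mu_i=0$.

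The third component of a rigid motion is an affine function of $\xi_1,\xi_2$ alone. Take its values at these three corners as the additional rigid body parameters. The first two components on the face $\xi_3=0$ still depend only on $\alpha,\beta,\theta$. Hence $B_{\mathcal A}R$ splits into the plane matrices and bidiagonal difference matrices, whose inverses have entries $0,\pm1$. The rest of the proof is unchanged, with $b_*$ summed over the layers. $\square$

## 6 Bounds on the propagation of information

This section is independent of the mechanics. Let $X_1,\dots,X_T$ be independent random inputs of $T$ parties. Let $U_t$ be a function of $X_t$ with the Haar distribution on the orthogonal group of order $k$. Let $y_1$ be a fixed unit vector and $y_{t+1}=U_ty_t$.

In each of $r$ rounds, party $t$ publishes a message from a finite set, determined by $X_t$ and the earlier rounds. We denote the list of all messages by $\Pi$ and its mutual information with $U=(U_1,\dots,U_T)$ by

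$$J=\mathrm I(U;\Pi),$$

measured in natural units. We fix

$$0<\eta\le1/4,\qquad k\ge16/\eta,\qquad\ell=\lceil\eta k/16\rceil\le\eta k/8 . \tag{6.1}$$

We use three standard properties of the relative entropy $\mathrm D$ (see, e.g., [9]). Let $Z$ have the law $\nu$, let $M$ be a finite random variable, let $h$ be a measurable map, and let $\psi$ be a bounded function. Denote by $\nu^h$ the image of $\nu$ under $h$, and indicate conditioning by a subscript. Then

$$\mathbb E\,\mathrm D(\nu_M\|\pi)=\mathrm D(\nu\|\pi)+\mathrm I(Z;M), \tag{6.2}$$

$$\mathbb E\,\mathrm D(\nu_{h(Z)}\|\pi_{h(Z)})=\mathrm D(\nu\|\pi)-\mathrm D(\nu^h\|\pi^h), \tag{6.3}$$

$$\mathrm D(\nu\|\pi)\ge\int\psi\,d\nu-\ln\int e^\psi d\pi , \tag{6.4}$$

provided that $\mathrm D(\nu\|\pi)<\infty$.

### 6.1 Disclosing predictable directions

**Lemma 3** *There are $\sigma$-algebras $\mathcal F_0\subseteq\dots\subseteq\mathcal F_r$, with $\Pi$ measurable with respect to $\mathcal F_r$, and random subspaces $\{0\}=V_t^0\subseteq\dots\subseteq V_t^r\subseteq\mathbb R^k$ with the following properties.*

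*(a) The inputs $X_t$ are independent given $\mathcal F_\rho$. The subspace $V_t^\rho$ and the restriction of $U_t$ to it are determined by $\mathcal F_\rho$. The subspace $V_t^{\rho+1}$ is determined by $\mathcal F_\rho$ and $X_t$.*

*(b) For all $v\perp V_t^\rho$ and all orthogonal projectors $P$ of rank $\ell$,*

$$\mathbb E\big[\|PU_tv\|^2\mid\mathcal F_\rho\big]\le\eta\|v\|^2 . \tag{6.5}$$

*(c) $\sum_t\mathbb E\dim V_t^r\le32J/(\eta k)$.*

*Proof* Let $\mathcal F_0$ be trivial. Then (6.5) holds because $\ell/k\le\eta$.

After round $\rho+1$, we treat each party separately, starting with $V=V_t^\rho$. Let $\nu$ be the law of $U_t$ given $\mathcal F_\rho$, the new message $M_t$ of this party, and its disclosures so far. As long as $\dim V\le k/2$ and (6.5) fails under $\nu$ for some unit vector $v\perp V$ and some $P$, we disclose $U_tv$, add $v$ to $V$, and update $\nu$. We call this a *regular disclosure*. The violated inequality is strict, so the choice can be made measurably using a fixed countable dense set. If $\dim V$ exceeds $k/2$, we disclose all of $U_t$ and put $V=\mathbb R^k$.

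Let $V_t^{\rho+1}$ be the final subspace. Let $\mathcal F_{\rho+1}$ be generated by $\mathcal F_\rho$ and all new messages and disclosures. The disclosures serve only for the analysis and do not affect the messages.

Everything that party $t$ adds is a function of $\mathcal F_\rho$ and $X_t$. Thus the inputs remain conditionally independent, and what the other parties add does not change the law of $X_t$. This proves (a) and (b).

To prove (c), let $\pi$ be the Haar measure conditioned on the known restriction of $U_t$ to $V$. We follow the nonnegative quantity $\mathrm D(\nu\|\pi)$, which starts at zero. By (6.2) and conditional independence, the messages $M=(M_1,\dots,M_T)$ of round $\rho+1$ increase its expected sum over the parties by

$$\sum_t\mathrm I(U_t;M_t\mid\mathcal F_\rho)=\mathrm I(U;M\mid\mathcal F_\rho)\le\mathrm I(U;M\mid\Pi_\rho),$$

where $\Pi_\rho$ denotes the earlier messages. The inequality holds because the disclosures are functions of $U$ and $\Pi_\rho$. By the chain rule, the total increase over all rounds is at most $J$.

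Consider a regular disclosure. Under $\pi$, the vector $\zeta=U_tv$ is uniform on the unit sphere of a subspace of dimension $k'\ge k/2$. Let $\gamma$ be a standard Gaussian vector in this subspace. Its length is independent of its direction and $\mathbb E\|\gamma\|^2=k'$, so Jensen's inequality gives

$$\mathbb E_\pi\exp\big(k'\|P\zeta\|^2/4\big)\le\mathbb E\exp\big(\|P\gamma\|^2/4\big)\le2^{\ell/2}.$$

By (6.4), the relative entropy of the two laws of $\zeta$ is at least

$$\eta k/8-\ell/2\ge\eta k/16 .$$

By (6.3), each regular disclosure decreases $\mathrm D(\nu\|\pi)$ by at least this amount in conditional expectation. A full disclosure sets it to zero. The expected number of regular disclosures is therefore at most $16J/(\eta k)$. Finally, $\dim V_t^r$ is at most twice the number of regular disclosures of party $t$. $\square$

### 6.2 Second moments

Let $Q_t^\rho$ be the orthogonal projector onto $(V_t^\rho)^\perp$. The next lemma expresses that the predictable part of $y_t$ is mostly lost when it meets an undisclosed direction, and that it can be lost only once along the chain.

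**Lemma 4** *For each $\rho$, there are $\mathcal F_\rho$-measurable matrices $Y_t\succeq0$ such that*

$$\mathbb E[y_ty_t^T\mid\mathcal F_\rho]\preceq Y_t+\frac{32}kI,\qquad\sum_{t=1}^T\operatorname{tr}(Q_t^\rho Y_t)\le2 . \tag{6.6}$$

*Proof* We omit $\rho$ and take all expectations given $\mathcal F_\rho$. Put $\bar U_t=\mathbb EU_t$ and $S_t=\mathbb Ey_ty_t^T$. By Lemma 3(a),

$$S_{t+1}=\mathbb E\,U_tS_tU_t^T,\qquad U_t-\bar U_t=(U_t-\bar U_t)Q_t .$$

If $v\perp V_t$, then $\bar U_tv$ is orthogonal to the known subspace $U_tV_t$. Choosing in (6.5) a projector whose range contains $\bar U_tv$, we get $\|\bar U_tv\|^2\le\eta\|v\|^2$. Hence, for all $x$,

$$\|\bar U_tx\|^2\le\|(I-Q_t)x\|^2+\eta\|Q_tx\|^2 . \tag{6.7}$$

Start with $Y_1=y_1y_1^T$. Given $Y_t$, put $\tau_t=\operatorname{tr}(Q_tY_t)$ and write

$$\mathbb E\,U_tY_tU_t^T=\bar U_tY_t\bar U_t^T+Z_t,$$

where

$$0\preceq Z_t=\mathbb E\,(U_t-\bar U_t)Q_tY_tQ_t(U_t-\bar U_t)^T\preceq\mathbb E\,U_tQ_tY_tQ_tU_t^T .$$

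Decomposing $Q_tY_tQ_t$ into rank-one terms and using (6.5), we get $\operatorname{tr}(PZ_t)\le\eta\tau_t$ for every orthogonal projector $P$ of rank $\ell$. Let $Z_t'$ be the part of the spectral decomposition of $Z_t$ that corresponds to its $\ell$ largest eigenvalues. Then

$$\operatorname{tr}Z_t'\le\eta\tau_t,\qquad Z_t\preceq Z_t'+\frac{\eta\tau_t}\ell I .$$

Define $Y_{t+1}=\bar U_tY_t\bar U_t^T+Z_t'$. By (6.7),

$$\operatorname{tr}Y_{t+1}\le\operatorname{tr}Y_t-(1-2\eta)\tau_t\le\operatorname{tr}Y_t-\tau_t/2 .$$

Since $\operatorname{tr}Y_1=1$, it follows that $\sum_t\tau_t\le2$. Since $U_tU_t^T=I$, induction gives

$$S_t\preceq Y_t+\frac\eta\ell\sum_{t'<t}\tau_{t'}\,I .$$

It remains to note that $2\eta/\ell\le32/k$. $\square$

### 6.3 Rounds versus information

**Proposition 2** *Under the assumptions (6.1),*

$$\sum_{t=1}^T\mathbb E\big\|\mathbb E[y_t\mid\Pi]\big\|^2\le1+2r+\eta T+\frac{1024\,J}{\eta k^2}. \tag{6.8}$$

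*Proof* The matrix $\Delta_t=Q_t^\rho-Q_t^{\rho+1}$ is an orthogonal projector with $\Delta_t\preceq Q_t^\rho$. Given $\mathcal F_\rho$, it depends only on $X_t$, while $y_t$ depends only on $X_1,\dots,X_{t-1}$. They are thus conditionally independent, and Lemma 4 gives

$$\sum_t\mathbb E\|\Delta_ty_t\|^2\le2+\frac{32}k\sum_t\mathbb E\operatorname{tr}\Delta_t .$$

Summing over the rounds and using Lemma 3(c), we obtain

$$\sum_t\mathbb E\|(I-Q_t^r)y_t\|^2\le2r+\frac{1024\,J}{\eta k^2}.$$

Now take $\rho=r$. By conditional independence, $\mathbb E[y_{t+1}\mid\mathcal F_r]=\mathbb E[\bar U_ty_t\mid\mathcal F_r]$. Jensen's inequality and (6.7) give

$$\mathbb E\big\|\mathbb E[y_{t+1}\mid\Pi]\big\|^2\le\mathbb E\|\bar U_ty_t\|^2\le\mathbb E\|(I-Q_t^r)y_t\|^2+\eta .$$

Sum over $t<T$ and add $\|y_1\|^2=1$. $\square$

## 7 Limits of scalability

### 7.1 Arbitrary cluster algorithms

We are ready to prove the main result.

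**Theorem 1** *Let $d\in\{2,3\}$ and $0<\varepsilon<1$. There are constants $c,C>0$, depending only on $\varepsilon$ and $K_0$, such that the following holds for all $m\ge C\ln s$. If a cluster algorithm with $r\ge1$ rounds and volume $W$ has accuracy $\varepsilon$ on $\mathcal D$, then*

$$r\ge c\,\frac{N_1}m\qquad\text{or}\qquad W\ge c\,\frac{m^d}{\ln^2s}. \tag{7.1}$$

*Proof* We use only the problems of Proposition 1, with independent Haar matrices $U_t^\iota$. Averaging (3.1) over these problems and fixing a suitable value of the random source, we get a deterministic algorithm with

$$\mathbb E\|u-\hat u\|_K^2\le\varepsilon^2\,\mathbb E\|\hat u\|_K^2 . \tag{7.2}$$

Regard slab $t$ as one party with the input $X_t=(U_t^1,\dots,U_t^n)$. Only the $Tnm^{2-d}$ clusters on the floor have random data, and their strings determine all the others. Hence $\Pi$ takes at most $2^{WTnm^{2-d}}$ values. Since the layers are independent, the numbers $J_\iota=\mathrm I(U^\iota;\Pi)$ satisfy

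$$\sum_\iota J_\iota\le WTn\,m^{2-d}. \tag{7.3}$$

The output in slab $t$ is a function of $\Pi$ and $X_t$. The inputs are independent given $\Pi$, by the argument used for Lemma 3(a). Thus

$$\mathbb E[H_t^\iota x_t^\iota\mid\Pi,X_t]=H_t^\iota\,\mathbb E[x_t^\iota\mid\Pi].$$

The conditional expectation is the best mean-square approximation, so

$$\mathbb E\|u-\hat u\|_K^2\ge\mathbb E\|\hat u\|_K^2-\sum_{t,\iota}\mathbb E\big\|H_t^\iota\,\mathbb E[x_t^\iota\mid\Pi]\big\|^2 .$$

Combining this with (7.2), (5.7), and (5.1), we find $c_0\in(0,1]$, depending only on $K_0$, such that

$$c_0(1-\varepsilon^2)\le\frac1{Tn}\sum_{t,\iota}\mathbb E\big\|\mathbb E[y_t^\iota\mid\Pi]\big\|^2+\frac4{m^2}.$$

Put $\eta=c_0(1-\varepsilon^2)/4$. If $C$ is large enough, then $m\ge C\ln s$ implies $k\ge16/\eta$, $4/m^2\le\eta$, and the assumptions of Proposition 1. Applying Proposition 2 to each layer and using (7.3), we get

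$$2\eta\le\frac{1+2r}T+\frac{1024\,W}{\eta k^2m^{d-2}} .$$

One of the two terms is at least $\eta$. Since $r\ge1$ and $k\ge cm/\ln s$, this proves (7.1). $\square$

The bound on $W$ is sharp up to the factor $\ln^2s$. Indeed, every problem in $\mathcal D$ can be solved exactly in one round with $W=O(m^d)$ by publishing all the data.

### 7.2 Iterations with exact coarse solves

Theorem 1 also applies to methods that use no clusters. Assign each component of every vector to a body. We call a matrix *$\nu$-local* if, for each cluster, the block formed by the columns inside the cluster and the rows outside it has rank at most $\nu m^{d-1}$.

The matrices $K$, $K^+$, $R$, $B$, and their transposes are $O(1)$-local. So is the rank-one matrix that forms a global sum. The rank in question is subadditive for sums and products.

It is also preserved by inversion, if the rows and columns are assigned alike. To see this, let $V$ be the space of vectors supported in the cluster. The rank equals $\dim(MV+V)-\dim V$, and $M^{-1}$ maps $MV+V$ onto $V+M^{-1}V$. Thus $F$, $(GG^T)^{-1}$, and $P_G$ are $O(1)$-local.

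By a *$(\nu,b)$-iteration* we mean a method whose steps have two parts.

1. Each body computes its components of a vector $v$, in any way, from its data and its components of the earlier products.
2. The product $Mv$ is formed, where $M$ is $\nu$-local and may depend on the step, but not on $f$ and $g$.

After the last step, each body computes its displacements. We also require that the method tolerates rounding: it keeps its accuracy, with $\|M\|,\|v\|\le2^b$, when each product is perturbed by any vector of norm at most $2^{-b}$.

The steps of TFETI with SMALBE-M and MPRGP [7, 8] can be split into steps of this form with $\nu=O(1)$. Their projections act componentwise, and their branching can be handled by forming the products for all branches. Tolerance to rounding is an additional assumption.

**Corollary 1** *Let $\varepsilon$ and $m$ be as in Theorem 1, $\nu\geq1$, and $b\ge\log_2(\nu s)$. A $(\nu,b)$-iteration that reaches accuracy $\varepsilon$ on $\mathcal D$ in $r\ge1$ steps satisfies*

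$$r\ge c\,\min\Big\{\frac{N_1}m,\ \frac m{\nu b\ln^2s}\Big\}.$$

*In particular, $r\ge cs^{1/3}/(\nu b\ln^2s)$ for large $m^2\times m$ boxes. For large $m^2\times m^2$ and $m^2\times m\times m$ boxes, $r\ge cs^{1/4}/(\nu b\ln^2s)$.*

*Proof* In each step, a cluster projects its part of $v$ onto the row space of its off-diagonal block of $M$. It publishes the coordinates of the projection in a fixed orthonormal basis, with absolute error at most $2^{-2b}/(\nu s)$. There are at most $\nu s$ such coordinates altogether, so the clusters obtain their parts of $Mv$ with total error at most $2^{-b}$. This is a cluster algorithm with $r$ rounds and $W\le Cr\nu bm^{d-1}$. Apply Theorem 1. $\square$

The inequalities are responsible for this bound. If we replace them by $Bu=g$, the solution is obtained in a single step, since the inverse of the fixed saddle point matrix is $O(1)$-local.

### 7.3 Variants of the model problem

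The obstacle is not removed by closing the gaps, by weak coercivity, or by knowing the active set locally.

**Corollary 2** *For $m\ge C\ln s$, the alternative (7.1) holds for the cluster algorithms that solve any one of the following classes:*

*(i) problems (2.1) with $g=0$ and $\|f\|_\infty\le s^5$, with accuracy $s^{-5}$;*

*(ii) coercive problems obtained from $\mathcal D$ by replacing $K$ with $K+s^{-8}I$ in (2.1) and (3.1), with accuracy $1/2$;*

*(iii) positive definite systems $(K+B^TDB)u=f$ with $f_i\in\{0,1\}$ and a diagonal zero–one matrix $D$, whose entries are distributed like the gaps, with fixed accuracy $\varepsilon<1$ in $\|\cdot\|_K$.*

*Proof* In each case, we obtain an algorithm for the problems of Proposition 1, which suffices for the proof of Theorem 1.

(i) Each cluster can compute its part of $u^0=B^T(BB^T)^{-1}g$. The vector $\hat u-u^0$ solves the problem with zero gaps and the load $f-Ku^0$, whose entries are $O(s^4)$. By (5.7), $\|\hat u-u^0\|_K\le Cs^{9/2}\|\hat u\|_K$. Accuracy $s^{-5}$ thus gives accuracy $1/2$ for $\hat u$ when $s$ is large.

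(ii) Let $u'$ solve the coercive problem. The optimality of $\hat u$ and of $u'$ gives

$$\|u'-\hat u\|_K^2\le2\big(\Phi(u')-\Phi(\hat u)\big)\le s^{-8}\big(\|\hat u\|^2-\|u'\|^2\big).$$

Hence $\|u'-\hat u\|_K^2+s^{-8}\|u'\|^2\le C/s$. Accuracy $1/2$ for $u'$ thus gives accuracy $3/4$ for $\hat u$ when $s$ is large.

(iii) Let $D$ indicate $\mathcal A$, and let $u'$ solve the system with the right-hand side $b_*$. Then

$$R^TB_{\mathcal A}^T(B_{\mathcal A}u')=R^Tb_*=R^TB_{\mathcal A}^T\mu_{\mathcal A}.$$

Since $B_{\mathcal A}R$ is invertible, $B_{\mathcal A}u'=\mu_{\mathcal A}$. Therefore $Ku'=-B^T\mu=K\hat u$. $\square$

## 8 Cost of the assembled problem

Theorem 1 leaves open the possibility of collecting all the data and solving the problem in one place. The statics of Section 4 shows what a fast solver would then have to achieve.

**Theorem 2** *Let $A\in\{0,\pm1\}^{n_1\times n_2}$, and suppose that $Aw=z$ has a solution $w^*\ge0$ with $\|w^*\|_1\le1$. Given $A$, $z$, and $0<\varepsilon<1$, we can form in $O(n_1n_2)$ operations a plane problem (2.1) with $s=2n_1n_2$ bodies that has the following property. From any $u$ with $\|u-\hat u\|_K\le\varepsilon\|\hat u\|_K$, we can compute in $O(s)$ operations a vector $w$ such that*

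$$w\ge0,\qquad\|Aw-z\|_\infty\le Cs\varepsilon .$$

*Proof* Take $N_1=n_2$, $N_2=2n_1$, and a pattern with $p_{2e-1,j}-p_{2e,j}=A_{ej}$. Let $\mathcal A$ be $\mathcal S$ without the contacts $q_{2e,1}$. Let $\lambda^0$ equal $1$ on the horizontal contacts in $\mathcal A$, $-z_e$ at $q_{2e,1}$, and $0$ elsewhere. Put $f=B^T\lambda^0$, $g_i=0$ for $i\in\mathcal A$, and $g_i=1/\varepsilon$ otherwise.

Let $\mu^*$ be given by (4.2) with the column forces $w^*$. Then $\|\mu^*\|_\infty\le1$ and $q^*_{2e,1}=z_e$. Hence $\lambda^*=\lambda^0+\mu^*$ is nonnegative and supported in $\mathcal A$, and

$$\sigma^*=f-B^T\lambda^*=-B^T\mu^*\in\operatorname{Im}K .$$

By (2.2) and weak duality,

$$\tfrac12\|\hat u\|_K^2+g^T\hat\lambda=-\Phi(\hat u)\le\tfrac12(\sigma^*)^TK^+\sigma^*\le Cs .$$

Split $\hat\lambda=\lambda'+\lambda''$ into its parts on and off $\mathcal A$. Then $\|\lambda''\|_1\le Cs\varepsilon$.

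The vector $\mu=\lambda'-\lambda^0$ is supported in $\mathcal S$, has $q_{2e,1}=z_e$, and has column forces $\hat w\ge0$. It satisfies (4.1) with $\varphi=-R^TB^T\lambda''$. Lemma 1 gives $\|A\hat w-z\|_\infty\le Cs\varepsilon$.

Finally, the numbers $\hat w_j$ are the entries of $f-K\hat u$ at the selected ceiling contacts. Let $w$ be the positive part of the same entries of $f-Ku$. Then

$$\|A(w-\hat w)\|_\infty\le\|w-\hat w\|_1\le C\sqrt{n_2}\,\|u-\hat u\|_K\le Cs\varepsilon .\qquad\square$$

A solver for (2.1) with cost $s\ln^{O(1)}(s/\varepsilon)$ would thus solve these dense feasibility problems to high accuracy in nearly the time needed to read the matrix. We know of no such algorithm. General methods such as that of Cohen, Lee, and Song [2] have at least the cost of matrix multiplication.

## 9 Comments and conclusions

We have shown that the reduction of communication from volume to surface, on which hybrid methods rely, is incompatible with scalability for the contact of many elastic bodies. This happens already for identical squares with matching grids and a uniformly well-conditioned dual Hessian. For such problems, spectral bounds on the Hessian and the resulting bounds on residuals do not give a uniform bound on the number of steps needed to approximate the stresses. A method that rebuilds its global coarse matrix for the current active set is not covered by Corollary 1, but it remains subject to Theorem 1.

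The loads and gaps in our examples are designed, so the results say nothing about typical data or about a fixed number of bodies. The bound on the volume is sharp up to logarithms, but we do not claim that the exponents of $s$ in Corollary 1 are optimal.

The construction depends on rotations, since the coefficients of (5.2) and (5.3) are lever arms in the balance of moments. It has no counterpart for the membranes of [7], whose kernels contain only constants. Whether scalar problems with many membranes admit a scalable cluster algorithm is not settled here.
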